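# Sharp integrality gap and typically linear solving time for random discounted {0-1} knapsack problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discounted {0-1} knapsack problem; Exact algorithm; Integrality gap; Average-case analysis; Subset sum

## Abstract

In the Discounted {0-1} Knapsack Problem (D{0-1}KP), goods come in $n$ pairs, and taking both goods of a pair reduces their total weight. The problem is commonly regarded as harder than the 0-1 knapsack problem and is tested on four kinds of random instances. We analyze all four kinds, with real coefficients or integer coefficients of scale at least $n^6$, and with a random discount of any fixed positive size. Firstly, we give a deterministic exact algorithm that uses $O(n)$ arithmetic operations with probability tending to one. Secondly, we show that the discount is responsible for this: without it, the strongly correlated kind with $\Theta(n^{1/3})$-bit coefficients is at least as hard as a random modular subset-sum problem. Thirdly, we prove that the integrality gap is asymptotic in probability to $3\ln^2 n/(\pi^2\rho n)$, where $\rho$ is a density determined by the instance distribution. Optimal solutions differ from the greedy one in $(6\ln 2/\pi^2+o(1))\ln n$ groups. The first and third results hold for a general class of distributions under a non-degeneracy condition. The class includes Lueker's random 0-1 knapsack model, for which the order of the gap has been known since 1984 but, to our knowledge, not its constant.

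## 1. Introduction

The Discounted {0-1} Knapsack Problem (D{0-1}KP) adds sales promotions to the 0-1 Knapsack Problem (0-1 KP). Guldan [11] solved it by dynamic programming, and Rong et al. [21] combined this with the core concept [1]. He et al. [13] gave a second dynamic program, an approximation scheme, a greedy algorithm and a particle swarm heuristic. They compared these on uncorrelated, weakly correlated, strongly correlated and inverse strongly correlated random instances. They described D{0-1}KP as more challenging than 0-1 KP, and recommended exact algorithms only for small coefficients. Recent exact algorithms for the more general multiple-choice problem [19,22] still take time polynomial in the largest weight.

More is known about random instances of 0-1 KP. For independent uniform values and weights, Lueker [16] proved that the expected gap between the linear relaxation and the integer optimum is $O(\log^2 n/n)$. Goldberg and Marchetti-Spaccamela [10] proved a lower bound of the same order. Beier and Vöcking obtained expected time $O(n\operatorname{polylog}n)$ in this model [2] and expected polynomial time for adversarial weights [3]. Gap bounds and polynomial branch-and-bound trees are also known for several constraints [4,5,7]. We know of no determination of the constant in the gap. Moreover, these analyses treat the value of an item as random given its weight. This fails for the strongly correlated kinds, which are standard hard cases of 0-1 KP [20].

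This article asks how hard the four kinds of D{0-1}KP instances are when the coefficients are large. The discount turns out to remove the difficulty of strong correlation. The contributions are as follows.

1. We give an exact **C**ore **E**numeration algorithm, CE-DKP. On each of the four kinds, with any fixed positive discount size and real or sufficiently large integer coefficients, it uses $O(n)$ operations with probability tending to one (Theorems 1–3).
2. With discount size zero and $\Theta(n^{1/3})$-bit coefficients, a polynomial algorithm for the strongly correlated kind would solve a random modular subset-sum problem that is believed to be hard (Theorem 4).
3. For every linear instance generator with a regular slope (Definitions 2 and 3), we determine the first-order asymptotics, in probability, of the integrality gap and of the distance from the greedy solution to the optimum (Theorem 2). Lueker's model is a special case (Corollary 1).

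Several tools are borrowed. Enumerating changes of small total reduced cost, and counting them, goes back to [10] and is developed in [4,7]. The two-list search is due to Horowitz and Sahni [14]. Lemma 3 is a form of Lueker's growth argument for subset sums [17] (see also [6]). The new steps are an existence proof that matches the count exactly, and the separation of changes into two types. In strongly correlated instances, changes that involve no discount form a subset-sum problem. We show that they do not affect the leading term of the gap, and that only a vanishing share of it is left for them to use.

Section 2 defines the instances, and Section 3 presents the algorithm. Section 4 proves the general theorem. Section 5 treats the four kinds with and without discount, and Section 6 concludes.

## 2. Preliminary

### 2.1. The problem and its greedy solution

**Definition 1** (D{0-1}KP [11,13]). Each of $n$ groups has options $0,1,2,3$, with values $0,p_1,p_2,p_3=p_1+p_2$ and weights $0,w_1,w_2,w_3=w_1+w_2-d$. Here $d$ is the discount of the group. A solution $X$ takes one option from each group. It is feasible if its total weight $w(X)$ is at most $C$. The aim is to maximize its total value $p(X)$.

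Until Section 5 we allow any fixed number $q+1$ of options, with option $0$ empty. Thus $q=1$ is 0-1 KP. Arithmetic operations, comparisons and rounding down have unit cost. We write $\ell=\ln n$.

The *score* of an option at slope $\mu\ge0$ is its value minus $\mu$ times its weight. The linear relaxation can be solved in $O(n)$ operations [8,23]. This yields a slope $\mu$ and a feasible *greedy solution* $G$ that takes an option of best score in every group. With the slack $s=C-w(G)$, the relaxation has value
$$U=p(G)+\mu s .$$
If $\mu=0$, then $G$ is optimal. Otherwise some *break group* $b$ has another best option, whose weight exceeds that of the option in $G$ by an amount $D_b>s$.

A *change* replaces the option of $G$ in one group by another option. Its *cost* is $n$ times the decrease in score, and its *weight* $v$ is the signed increase in weight. Both are added over sets of changes. If $X$ arises from $G$ by a set $F$ of changes, then expanding the scores gives
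$$\operatorname{loss}(X):=n\,(U-p(X))=\operatorname{cost}(F)+n\mu\,(s-w(F)). \tag{1}$$
Both terms are nonnegative when $X$ is feasible.

### 2.2. Random instances

**Definition 2** (Linear generator). Let $\Omega\subset\mathbb R^m$ be a full-dimensional convex polytope. Let $\varphi$ be a bounded probability density on $\Omega$ that is positive and continuous in the interior. Let $P_a,W_a$ $(0\le a\le q)$ and $C_0$ be affine functions from $\Omega$ to $[0,B]$, with $P_0=W_0=0$. Draw $\xi_1,\dots,\xi_n$ independently from $\varphi$. Option $a$ of group $i$ has value $P_a(\xi_i)$ and weight $W_a(\xi_i)$, and $C=\sum_iC_0(\xi_i)$.

A pair of options $\{a,a'\}$ is *broad* if the linear parts of $P_a-P_{a'}$ and $W_a-W_{a'}$ are linearly independent. Otherwise it is *thin*. Write $S_a=P_a-\mu W_a$ for the score, and $\overline W(\mu)$ for the expected weight of the best option at slope $\mu$.

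**Definition 3** (Regular slope). A slope $\lambda>0$ is *regular* if the following conditions hold at $\mu=\lambda$.

- **(R1)** Each difference $S_a-S_{a'}$ with $a\ne a'$ is nonconstant, so it vanishes on a hyperplane $H_{aa'}$. Moreover, $H_{aa'}\ne H_{aa''}$ for distinct $a,a',a''$.
- **(R2)** The hyperplane of a broad pair contains no facet of $\Omega$.
- **(R3)** At some interior point of $\Omega$ exactly two options are best. They form a broad pair and have different weights.

The *top pair* of a group consists of its best and second best options. Let $u\le u'$ be the amounts by which the second and third best scores fall short of the best ($u'=\infty$ if $q=1$). Let $v$ be the weight of the second best option minus that of the best. At a regular slope $\lambda$, put
$$\rho=\lim_{t\downarrow0}\frac1t\Pr[\text{the top pair is broad and }u\le t]. \tag{2}$$

**Lemma 1.** Let $\lambda$ be regular. Then $\rho$ exists and is positive. There are constants $K,t_0>0$, a closed interval $J\subset(0,B]$ of positive length and an even function $f$ with $\int f=\rho$ such that the following hold for $|\mu-\lambda|\le t_0$.

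(a) Some two scores differ by at most $t$ with probability at most $Kt$. Also $\Pr[u'\le t]\le Kt^2$.

(b) Restricted to the event that the top pair is broad, $(u,v)$ has a density $f_\mu(u,v)\le K$. We have $f_\mu(u,\cdot)\to f$ in $L^1$ as $(\mu,u)\to(\lambda,0)$. Also $f_\mu(u,v)\ge1/K$ for $u\le t_0$ and $|v|\in J$.

(c) There is a set $V_\mu$ of at most $K$ numbers such that, whenever the top pair is thin, $v$ is within $Ku$ of $V_\mu$.

**Proof.** (a) Near $\lambda$, the linear part of each $S_a-S_{a'}$ is bounded away from zero. So the first event lies in finitely many slabs of width $O(t)$. Consider three options. If $H_{aa'}$ and $H_{aa''}$ are not parallel, the two slabs meet $\Omega$ in volume $O(t^2)$. If they are parallel, they are distinct, and the slabs have no common point in $\Omega$ for small $t$ and $\mu$ near $\lambda$.

(b) Let $a$ be best and $a'$ second best, where $\{a,a'\}$ is broad. Use the coordinates $u=S_a-S_{a'}$, $v=W_{a'}-W_a$ and $m-2$ further fixed linear coordinates $z$. The Jacobian is constant. So this ordered pair contributes to $f_\mu(u,v)$ a constant multiple of
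$$\int\varphi(\xi)\,\mathbf 1[S_{a'}>S_{a''}\text{ for all }a''\ne a,a']\,dz ,$$
which is bounded.

As $(\mu,u)\to(\lambda,0)$, the point $\xi$ tends to a point of $H_{aa'}$. The integrand converges unless that point lies on the boundary of $\Omega$ or on some $H_{a'a''}$. By (R1) and (R2), these points form a null subset of $H_{aa'}$. Dominated convergence gives convergence in $L^1$.

Exchanging $a$ and $a'$ reflects the limit in $v$, so the total limit $f$ is even. Near the point in (R3), the integrand is bounded below for both orders. This gives $J$ and $\rho=\int f>0$.

(c) For a thin pair, the linear part of $W_a-W_{a'}$ is a bounded multiple of the nonzero linear part of $S_a-S_{a'}$. So $v$ is a constant plus a bounded multiple of $u$. $\square$

## 3. CE-DKP: the core enumeration algorithm for D{0-1}KP

By (1), a solution of small loss uses only cheap changes. The algorithm keeps those of cost at most $\ell^3/2$. A group other than $b$ is *broad* if it has exactly one kept change and that change is between the options of a broad pair. All other groups with kept changes, including $b$, are *thin*. A *broad set* or *thin set* is a set of kept changes in groups of that type, with at most one change per group.

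The thin sets may be too numerous to list. The algorithm therefore records only their rounded weights, and uses these to select the broad sets that might be completed to a good solution.

**Algorithm 1** CE-DKP.

1. **Input:** An instance and the list of broad pairs. **Output:** An optimal solution.
2. Solve the relaxation to obtain $\mu,G,s,b$. If $\mu=0$, return $G$.
3. Keep the changes of cost at most $\ell^3/2$. Let $k$ be the number of thin groups.
4. Compute the set $\mathcal T$ of all sums $\sum_{T}\lfloor nv\rfloor$ over thin sets $T$. Do this by adding one group at a time and deleting duplicate sums.
5. **For** $y=1,2,\dots,\lfloor\ell^3/2\rfloor$:
   - (a) List the broad sets of cost at most $y$ within the odd-numbered groups, and those within the even-numbered groups.
   - (b) Find all unions $F$ of an odd set and an even set such that $\operatorname{cost}(F)\le y$ and
   $$n(s-w(F))\in[t,\ t+k+y/\mu]\quad\text{for some }t\in\mathcal T. \tag{3}$$
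   - (c) For each such $F$, try $F\cup T$ for every thin set $T$ of cost at most $y-\operatorname{cost}(F)$.
   - (d) If some feasible solution tried has loss at most $y$, return the best one.
6. Return an optimum found by exhaustive search.

The lists in 5(a) and 5(c) are generated by depth-first search. For 5(b), take each integer $0\le j\le y$ and sort the even sets of cost at most $y-j$ by weight. For each odd set of cost in $[j,j+1)$ and each $t\in\mathcal T$, locate its partners in (3) by binary search. This examines only unions that satisfy (3) and have cost at most $y+1$.

**Theorem 1.** CE-DKP returns an optimal solution on every instance.

**Proof.** Let $X$ be feasible with loss at most $y\le\ell^3/2$. By (1), it arises from a broad set $F$ and a thin set $T$ of total cost at most $y$, and
$$0\le n\,(s-w(F)-w(T))\le y/\mu .$$
The rounded sum $t$ of $T$ satisfies $t\le nw(T)\le t+k$, so (3) holds. Thus round $y$ tries every feasible solution of loss at most $y$. If there is one, an optimal solution is among them. The two other exits are plainly correct. $\square$

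## 4. Integrality gap and solving time for linear generators

Fix a generator and a regular slope $\lambda$, and put
$$\tau=\frac{3\ell^2}{\pi^2\rho},\qquad \gamma=\frac{6\ln2}{\pi^2}.$$
Constants may depend on the generator and on $\lambda$, but not on the small parameters $\varepsilon,\theta,\eta$ below.

In Sections 4.1–4.3 we ignore how $\mu$ and $s$ are computed. We take any sequence $\mu=\mu_n\to\lambda$, an arbitrary fixed break group with coefficients in $[0,B]$, and $n-1$ independent random groups. The slack $s\in[0,B]$ is a free parameter. Since the sequences are arbitrary, the estimates are uniform over break groups and over slopes in any shrinking neighborhood of $\lambda$.

A random group is a *core group* if $nu\le\ell^3$. In this section it is called broad or thin according to its top pair, and it contributes its cheapest change. The break group is thin and contributes all its changes. Broad and thin sets are formed from these changes.

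### 4.1. Counting the cheap sets

**Lemma 2.** Fix finitely many index sets of groups, each of size $(\alpha+o(1))n$ for its own $\alpha>0$. With probability $1-o(1)$, the following hold with some $j_0=O(\sqrt\ell)$.

(a) There are $O(\ell^3)$ core groups. Each has exactly one change of cost at most $\ell^3$, and its cost is at least $1/n$.

(b) In each index set, the $j$-th smallest cost $x_j$ of a broad group satisfies $\alpha\rho x_j\ge(1-o(1))(j-j_0)$. For $j\le\alpha\rho\ell^3/2$ it exists and satisfies $\alpha\rho x_j\le(1+o(1))(j+j_0)$.

(c) For fixed $\kappa>0$, such an index set contains at most $n^{\sqrt{\alpha\kappa}+o(1)}$ broad sets of cost at most $\kappa\tau$.

(d) There is a constant $c>0$ with the following property. For fixed $\kappa>0$ and $0<\eta\le1$, at most $n^{(1+\kappa)/2-c\eta^2+o(1)}$ broad sets $F$ have cost at most $\kappa\tau$ and $\big||F|-\gamma\ell\big|\ge\eta\ell$.

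(e) For fixed $\kappa>0$, there are at most $n^{O(\sqrt\kappa)+o(1)}$ thin sets of cost at most $\kappa\tau$. Each has $O(\sqrt\kappa\,\ell)$ changes.

**Proof.** Part (a) follows from Lemma 1(a), a Chernoff bound, and the facts that $n(\ell^3/n)^2\to0$ and $n\cdot n^{-2}\to0$.

By Lemma 1(b), the number of broad groups of cost at most $y\le\ell^3$ in an index set is binomial with mean $(1+o(1))\alpha\rho y$. Apply Chernoff bounds along a geometric sequence of values $y\in[\sqrt\ell,\ell^3]$, with ratio tending slowly to one. They show that the number is $(1+o(1))\alpha\rho y$ throughout this range, which gives (b). In the same way, the $j$-th smallest cost of a thin core group is at least $(j-j_0)/(2K)$.

Identify a broad set with its set of ranks, and put $M(F)=\sum_{j\in F}\max(j-j_0,0)$, where $j_0$ is an integer. For $\beta,z>0$,
$$\sum_Fz^{|F|}e^{-\beta M(F)}\le(1+z)^{j_0}e^{h(z)/\beta},\qquad h(z)=\int_0^\infty\ln(1+ze^{-t})\,dt. \tag{4}$$
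Here $h(1)=\pi^2/12$ and $zh'(z)=\ln(1+z)$. Taking $z=1$ and optimizing $\beta$ shows that at most $2^{j_0}e^{\pi\sqrt{M/3}}$ sets have $M(F)\le M$. If $\operatorname{cost}(F)\le\kappa\tau$, then $M(F)\le(1+o(1))\,3\alpha\kappa\ell^2/\pi^2$ by (b). This proves (c).

For (d), take $\alpha=1$, $\beta=\pi^2/(6\ell)$ and $z=e^{\pm t}$ with $0<t\le1$. Then $\beta M(F)\le(\kappa/2+o(1))\ell$ and
$$h(z)/\beta=\ell/2\pm t\gamma\ell+O(t^2\ell).$$
By (4), each of the two size ranges contains at most
$$\exp\big(((1+\kappa)/2-t\eta+O(t^2)+o(1))\,\ell\big)$$
sets of the stated cost. Choose $t$ to be a small multiple of $\eta$.

The count in (e) follows like (c). For the size, note that $j_0+j$ changes in thin core groups cost $\Omega(j^2)$. $\square$

### 4.2. Cheap broad sets fill almost every slack

**Lemma 3.** Let $I$ be an interval of length $D$, and let $A_0\subset I$ have positive measure. Let $Y_1,\dots,Y_t$ be independent, each with density at least $c/D$ on $[-D,D]$. Let $A$ be the union of the translates of $A_0$ by all subset sums of the $Y_j$. Then
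$$\mathbb E\,|I\setminus A|\le\frac{D^2}{|A_0|}\,(1-c/3)^t .$$

**Proof.** Put $A_j=I\cap(A_{j-1}\cup(A_{j-1}+Y_j))$, so that $A_t\subset A$, and put $x_j=|A_j|/D$. Given the past, write $x=x_{j-1}$ and assume $x<1$. Each point of $I\setminus A_{j-1}$ becomes covered with probability at least $cx$. Also $x_j-x\le\min(x,1-x)$. Hence $x_j=x+Zx(1-x)$, where $0\le Z\le2$ and $\mathbb EZ\ge c$.

For $\psi_j=(1-x_j)/x_j$ this gives
$$\frac{\psi_j}{\psi_{j-1}}=1-\frac{Z}{1+Z(1-x)}\le1-\frac Z3 .$$
So $\mathbb E\psi_t\le\psi_0(1-c/3)^t$. Finally, $1-x_t\le\psi_t$ and $\psi_0\le D/|A_0|$. $\square$

**Lemma 4.** Fix $\varepsilon>0$. Call $s\in[0,B]$ *filled* if some broad set $F$ of cost at most $(1+\varepsilon)\tau$ has $s-w(F)\in[1/n,2/n]$. The expected measure of the unfilled slacks tends to zero.

**Proof.** Fix a small $\theta>0$. Set aside $\lfloor\theta n\rfloor$ groups as a reserve, and call the others the main groups.

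*Step 1: many distinct weights from the main groups.* By Hardy and Ramanujan [12], the number of partitions of $M$ into distinct parts is $\exp((1+o(1))\pi\sqrt{M/3})$. For $M=\lfloor3\ell^2/\pi^2\rfloor$ this is $n^{1+o(1)}$.

Choose $\lceil n^{1-\theta}\rceil$ of these partitions, and read their parts as ranks of broad main groups. Each resulting set has at most $\sqrt{2M}\le\ell$ changes. By Lemma 2(b), its cost is at most $(1+o(1))\tau/(1-\theta)$.

Condition on which groups are broad core groups and on their costs. By Lemma 1(b), their weights $v$ are then independent, with uniformly bounded densities. Their means are $o(1)$, because $f$ is even. Thus a chosen set $F$ has $|w(F)|>\theta\ell$ with probability $o(1)$, by Chebyshev's inequality.

Two different chosen sets have weights within $1/n$ of each other with probability $O(1/n)$. So $w(F)$ is within $1/n$ of the weight of another chosen set with probability $O(n^{-\theta})$. By Markov's inequality, with probability $1-o(1)$ at least half of the chosen sets avoid both events.

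Their intervals $w(F)+[1/n,2/n]$ are disjoint. The union $A$ of these intervals has measure at least $n^{-\theta}/2$ and lies in $[-\theta\ell,\theta\ell+1]$.

*Step 2: spreading these weights with the reserve.* Call a broad reserve change *up* if $v\in J$ and *down* if $v\in-J$. Let $K_1$ be any constant. By Lemma 1(b) and a Chernoff bound, with probability $1-o(1)$ there are at least $K_1\theta\ell$ changes of each sort with cost at most $2KK_1\ell/|J|$. We use only the $\lceil K_1\theta\ell\rceil$ cheapest of each sort, whose total cost is $O(\theta\ell^2)$. Given their sorts and costs, their weights are independent, with densities bounded below on $J$ or on $-J$.

For large $n$, some interval of length $B$ contains a part of $A$ of measure at least $n^{-2\theta}$. Adding $O(\theta\ell)$ changes of one sort moves this interval into $I=[-B,2B]$, since each step has length between $\min J$ and $B$. Let $A_0$ be the translated part, and let $D=3B$.

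The sum of one up weight and one down weight has density bounded below on $[-|J|/2,|J|/2]$. Hence a block of a suitable constant number of such pairs has total weight with density at least $c/D$ on $[-D,D]$, for a constant $c>0$. Apply Lemma 3 with $\lceil9\theta\ell/c\rceil$ blocks of unused changes. The expected uncovered measure in $I$ is at most $D^2n^{2\theta}n^{-3\theta}=o(1)$. A constant $K_1$ independent of $\theta$ supplies all the changes needed.

For every covered $s$ there is a broad set $F$ with $s-w(F)\in[1/n,2/n]$ and cost at most $(1+o(1))\tau/(1-\theta)+O(\theta\ell^2)$. For small $\theta$ this cost is at most $(1+\varepsilon)\tau$. $\square$

### 4.3. Thin sets cannot replace broad sets

Let $\mathcal W$ be the set of weights of all thin sets. Call a broad set $F$ *close to $s$* if $s-w(F)$ is within $\ell^4/n$ of $\mathcal W$.

**Lemma 5.** Fix a small $\varepsilon>0$. There is a set $\mathcal B\subset[0,B]$, determined by the core groups and the break group, with $\mathbb E|\mathcal B|\to0$. For every $s\in[0,B]\setminus\mathcal B$:

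(a) The conclusions of Lemma 2 hold for the odd groups, the even groups and all groups, and $s$ is filled.

(b) The set $\mathcal W$ is covered by $\ell^{O(1)}$ intervals of length $\ell^{O(1)}/n$.

(c) At most $n^{2\varepsilon}$ broad sets of cost at most $(1+2\varepsilon)\tau$ are close to $s$. Each of them has cost greater than $(1-\varepsilon)\tau$ and has $(\gamma+O(\sqrt\varepsilon))\ell$ changes.

**Proof.** If the conclusions of Lemma 2 fail, take $\mathcal B=[0,B]$. Otherwise, begin by putting the unfilled slacks into $\mathcal B$.

There are $O(\ell^3)$ thin core groups. By Lemma 1(c), each has a weight within $K\ell^3/n$ of $V_\mu$. Sums of $O(\ell^3)$ elements of $V_\mu$ take only $\ell^{O(1)}$ values, and the break group multiplies this number by at most $q+1$. This proves (b).

Consequently, each fixed broad set is close to a set of slacks of measure $\ell^{O(1)}/n$. We apply this to three families.

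- By Lemma 2(c), at most $n^{\sqrt{1-\varepsilon}+o(1)}$ sets have cost at most $(1-\varepsilon)\tau$. The slacks close to any of them have measure $o(1)$.
- Apply Lemma 2(d) with $\kappa=1+2\varepsilon$ and $c\eta^2=2\varepsilon$. At most $n^{1-\varepsilon+o(1)}$ sets of cost at most $\kappa\tau$ have size outside $(\gamma\pm\eta)\ell$. The slacks close to any of them have measure $o(1)$.
- At most $n^{1+\varepsilon+o(1)}$ sets have cost at most $(1+2\varepsilon)\tau$. By Markov's inequality, the slacks close to more than $n^{2\varepsilon}$ of them have measure $o(1)$.

Add these three sets of slacks to $\mathcal B$. $\square$

### 4.4. The general theorem

**Theorem 2.** Suppose that a linear generator has a regular slope $\lambda$ with $\overline W(\lambda)=\mathbb E\,C_0$, and let $\rho$ be given by (2). Let $Opt$ be the optimal value. As $n\to\infty$:

1. $\dfrac{n\,(U-Opt)}{\ln^2n}\to\dfrac{3}{\pi^2\rho}$ in probability.
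2. With probability $1-o(1)$, every optimal solution differs from $G$ in $\big(\tfrac{6\ln2}{\pi^2}+o(1)\big)\ln n$ groups.
3. With probability $1-o(1)$, CE-DKP uses $O(n)$ operations, and at most $n^{3/4}$ of them come after line 3.

The same holds if, after the draw, each coefficient of a nonempty option is altered arbitrarily by at most $n^{-5}$, and $C$ by at most $n^{-4}$.

**Proof.** Fix a small $\varepsilon>0$ and a large constant $L$. Steps 1 and 2 concern the unaltered instance.

*Step 1: the slope.* The weight of the best option of a group is nonincreasing in the slope. Consider a group that at slope $\lambda$ has a broad top pair, $v\in J$ and $u<t\min J$. At slope $\lambda-t$, its best option is heavier by at least $\min J$. By Lemma 1(b), such groups have probability $\Omega(t)$ for small $t$. Hence $\overline W(\lambda-t)\ge\overline W(\lambda)+\Omega(t)$. Symmetrically, $\overline W(\lambda+t)\le\overline W(\lambda)-\Omega(t)$.

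Take $t=L/\sqrt n$. The total weight of the best options minus $C$ is a sum of $n$ independent bounded terms. By Chebyshev's inequality, with probability $1-O(L^{-2})$ it is positive at $\lambda-t$ and negative at $\lambda+t$. In that case the slope of the relaxation satisfies
$$|\mu-\lambda|\le L/\sqrt n. \tag{5}$$

*Step 2: the slack.* We sum over the possible break groups $b$. By Lemma 1(a) at slope $\lambda$, the probability that group $b$ has two best options at some slope satisfying (5) is $O(L/\sqrt n)$. The probability that a third score is then also within $n^{-2}$ of the best is $O(L^2/n)$.

Condition on group $b$, and fix one of the boundedly many such ties between options of different weights. This fixes $\mu$ and $D_b$. Almost surely no other group has a tie at $\mu$. Define $G$ by the best options, with the lighter one in group $b$, and put $s=C-w(G)$.

Reveal the core groups. This determines the set $\mathcal B$ of Lemma 5. Add to $\mathcal B$ the points within $1/n$ of $0$ or of $D_b$. Except with probability $e^{-\Omega(n)}$, at least $n/2$ groups remain unrevealed. They are independent, and each contributes to $s$ the value of $C_0$ minus the weight of its best option.

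For the broad pair in (R3), the weight difference is nonconstant. So $C_0-W_a$ is nonconstant for at least one of its two options $a$. Near the point in (R3) there is a ball on which this option is best by a fixed margin, for all $\mu$ near $\lambda$. Therefore the law of each contribution dominates a constant multiple of the uniform law on a fixed interval.

View each contribution as a mixture with this uniform component. Except with probability $e^{-\Omega(n)}$, a number $\Omega(n)$ of them take that component, and the sum of these has density $O(n^{-1/2})$. Hence, for every set $E$ determined by the revealed data,
$$\Pr[s\in E]\le O(n^{-1/2})\,\mathbb E|E|+e^{-\Omega(n)} .$$

Apply this with $E=\mathcal B$, and with $E=[0,B]$ when there is a near tie of three options. The probability that (5) holds and that the true break group has either $s\in\mathcal B$ or such a near tie is at most
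$$n\cdot O\!\Big(\frac L{\sqrt n}\Big)\cdot o\!\Big(\frac1{\sqrt n}\Big)+n\cdot O\!\Big(\frac{L^2}n\Big)\cdot O\!\Big(\frac1{\sqrt n}\Big)=o(1).$$
From now on, assume that (5) holds and that neither of these events occurs.

*Step 3: altered coefficients.* We have $1/n\le s\le D_b-1/n$. Apart from the tie in group $b$, every change lowers the score by at least $n^{-2}$. Since $D_b\ge2/n$, the alteration moves the slope of that tie by $O(n^{-4})$. It therefore moves all scores, and $s$, by $O(n^{-4})$.

So the altered instance has the same $G$ and $b$. For any set of changes in core groups and in $b$, the cost moves by $o(1)$ and the weight by $o(1/n)$. Every change kept by the algorithm belongs to a core group or to $b$. By Lemma 2(a), the algorithm's broad and thin sets are broad and thin in the sense of this section. The estimates below allow for these errors.

*Step 4: the gap and the distance.* Since $s$ is filled, (1) gives a feasible solution of loss at most $(1+\varepsilon)\tau+O(1)$.

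Write any optimal solution as a broad set $F$ together with a thin set $T$. By (1), its unused capacity is $O(\ell^2/n)$, so $F$ is close to $s$. Lemma 5(c) gives
$$\operatorname{cost}(F)\ge(1-\varepsilon)\tau-o(1),\qquad |F|=(\gamma+O(\sqrt\varepsilon))\ell .$$
Thus the optimal loss is $(1+O(\varepsilon))\tau$. Moreover $\operatorname{cost}(T)\le3\varepsilon\tau$, so $|T|=O(\sqrt\varepsilon\,\ell)$ by Lemma 2(e). Since $\varepsilon$ and $L$ are arbitrary, statements 1 and 2 follow.

*Step 5: the time.* Lines 2 and 3 take $O(n)$ operations. By Lemmas 2(a) and 5(b), line 4 takes $\ell^{O(1)}$ operations and $|\mathcal T|=\ell^{O(1)}$. By Step 4, the algorithm stops in a round $y\le(1+\varepsilon)\tau+O(1)$.

In every round up to that one, the lists in 5(a) have at most $n^{\sqrt{(1+2\varepsilon)/2}+o(1)}$ members, by Lemma 2(c). Every union examined in 5(b) has cost at most $(1+2\varepsilon)\tau$. It is close to $s$, because $k+y/\mu=O(\ell^3)$. By Lemma 5(c), there are at most $n^{2\varepsilon}$ such unions, and each leaves a budget of at most $3\varepsilon\tau$ for 5(c).

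By Lemma 2(e), step 5(c) therefore tries at most $n^{O(\sqrt\varepsilon)}$ solutions. Listing, sorting and searching add factors $\ell^{O(1)}$. Since $1/\sqrt2<3/4$, a small fixed $\varepsilon$ gives statement 3. $\square$

The constant $\gamma$ does not depend on the generator. It is the constant expected from the typical number of parts in a partition into distinct parts [9].

**Corollary 1.** In 0-1 KP, let all values and weights be independent and uniform on $[0,1]$, and let $C=rn$ with fixed $0<r<1/2$. Then, in probability,
$$\frac{n\,(U-Opt)}{\ln^2n}\longrightarrow\frac{3}{2\pi^2\min(1,\sqrt{6r})}.$$

**Proof.** The only pair is broad, and every $\lambda>0$ is regular. We have $\overline W(\lambda)=1/2-\lambda/3$ for $\lambda\le1$, and $\overline W(\lambda)=1/(6\lambda^2)$ for $\lambda\ge1$. The density of $|p-\lambda w|$ at zero is $\rho=2\min(1,1/\lambda)$. Solve $\overline W(\lambda)=r$ and apply Theorem 2. $\square$

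## 5. The four kinds of D{0-1}KP instances with and without discount

Table 1 gives the continuous form of the generators in [13, Section 5]. The drawn coordinates are uniform on the region shown, subject to $p_1\le p_2$ and $w_1\le w_2$.

**Table 1.** The four generators ($a=1,2$).

| Kind | Drawn coordinates | Derived coordinates |
|---|---|---|
| udkp | $p_a\in[128,3072]$, $w_a\in[256,4098]$ | none |
| wdkp | $w_a\in[256,4098]$, $p_a\in[w_a-100,w_a+100]$ | none |
| sdkp | $w_a\in[256,4098]$ | $p_a=w_a+100$ |
| idkp | $p_a\in[256,4098]$ | $w_a=p_a+100$ |

Given the two goods, the discount $d$ is uniform on $[0,\delta w_1]$. We call $\delta$ the *discount size*; the choice in [13] is $\delta=1$. The capacity is $r$ times the sum of the weights $w_3$. In [13], $r$ is drawn from $[1/2,3/4]$.

The *integer instance of scale $Q$* is obtained as follows. Multiply the drawn coordinates and $d$ by the integer $Q$ and round them down. Compute the other coefficients with $100$ replaced by $100Q$, and round the capacity down. Its gap is measured in units of $Q$.

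### 5.1. Positive discount

**Theorem 3.** Fix one of the four kinds and $\delta\in(0,1]$. For all but finitely many $r\in(0,1)$, the three conclusions of Theorem 2 hold, both for the real instances and for the integer instances of any scale $Q\ge n^6$. They also hold when $r$ is uniform on $[1/2,3/4]$, with $\rho$ depending on $r$.

**Proof.** Let $\xi$ consist of the drawn coordinates and $d$. Its density is proportional to $1/w_1$ on a polytope, and $C_0=rW_3$. So the generator is linear.

*Conditions (R1) and (R2).* We have $S_0=0$. Unless $\lambda=1$ in sdkp or idkp, the scores $S_1$ and $S_2$ are nonconstant and depend on disjoint sets of coordinates. Only $S_3$ depends on $d$. This gives (R1) outside that exception.

Every pair containing option 3 is broad. Indeed, its weight difference depends on $d$, while its value difference is nonconstant and does not depend on $d$. A broad pair has different hyperplanes at different slopes, so (R2) fails for only finitely many $\lambda$.

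*Choice of $\lambda$.* At every positive slope the best option is almost surely unique. This follows from (R1), except in two cases. At $\lambda=1$ in sdkp, option 3 is always best. At $\lambda=1$ in idkp, options 1 and 2 have negative scores and $S_3$ is nonconstant.

Hence $\overline W$ is continuous. It tends to $\mathbb EW_3$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. So for each $r\in(0,1)$ some $\lambda$ has $\overline W(\lambda)=r\,\mathbb EW_3$. For all but finitely many $r$, this slope satisfies (R1) and (R2).

*Condition (R3).* Since $\overline W(\lambda)<\mathbb EW_3$, option 3 fails to be best at some interior point. Since $\overline W(\lambda)>0$, some nonempty option has a positive score somewhere. As $w_3\ge(1-\delta/2)(w_1+w_2)$, one of the goods at that point has a value $p$ and a weight $w$ with
$$p>\lambda(1-\delta/2)\,w .$$
Consider the point of $\Omega$ at which both goods equal this good and $d=\delta w$. There $S_3>0$, and
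$$S_3-S_1=S_3-S_2=(S_3+\lambda\delta w)/2>0 .$$
So option 3 is strictly best at nearby interior points.

The convex region in which option 3 is best therefore has a facet that meets the interior of $\Omega$. By (R1), at a generic point of this facet option 3 ties with exactly one other option. That pair is broad, and its weights differ. This proves (R3), so Theorem 2 applies.

After division by $Q\ge n^6$, the integer instance differs from the real one by at most $3/Q$ in each coefficient and $(3n+1)/Q$ in the capacity. For large $n$ this is within the alteration allowed in Theorem 2. For random $r$, condition on $r$ and use dominated convergence. $\square$

### 5.2. Zero discount

Put $Q=2^{\lfloor n^{1/3}\rfloor}$. The *random modular subset-sum problem* gives independent uniform $a_1,\dots,a_{2n},a_0\in\mathbb Z_Q$ and asks for a subset of $a_1,\dots,a_{2n}$ with sum $a_0$. Hardness of such problems is the basis of the cryptographic constructions in [15]. For these parameters, the known algorithms, such as [18], take superpolynomial time.

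**Theorem 4.** Consider integer sdkp instances of scale $Q=2^{\lfloor n^{1/3}\rfloor}$, with $\delta=0$ and $r$ uniform on $[1/2,3/4]$. Suppose that a polynomial-time algorithm solves them optimally with probability bounded away from zero. Then a randomized polynomial-time algorithm solves the random modular subset-sum problem with probability $\Omega(1/n)$.

**Proof.** With $\delta=0$, the instance is a 0-1 KP with $N=2n$ goods. Their weights are $\lfloor Qx_i\rfloor$, where the $x_i$ are independent and uniform on $[256,4098]$. Each value is the weight plus $100Q$. We first show that, with probability $1-o(1)$, every optimal solution has weight at least $C-N-4$.

*Sums of $k$ goods.* Let $Z_k$ be the sum of the $k$ smallest $x_i$, and let $h=10\lceil n^{2/5}\rceil$. Fix $k\in[N/3,\,0.9N]$. Call the goods of ranks $k-h+1,\dots,k+h$ *inner* and the others *outer*. Let $\Delta$ be the distance between the order statistics of ranks $k-h$ and $k+h+1$. With probability $1-o(1)$, we have $\Delta=\Theta(h/n)$ for all such $k$, and all consecutive spacings are $O(\ell/n)$.

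Given the outer goods, the inner goods in random order are independent and uniform on an interval of length $\Delta$. Form $h$ pairs and select the first good of each. Switching the selection in a block of ten pairs changes the sum by a variable with density $\Omega(1/\Delta)$ on $[-4\Delta,4\Delta]$.

Apply Lemma 3 with $I=[-2\Delta,2\Delta]$, $A_0=[0,1/Q]$ and $h/10$ blocks. By Markov's inequality, the uncovered measure is below $1/Q$, except with probability $O(Q^2)e^{-\Omega(h)}=o(1/n)$. So, simultaneously for all $k$, the switches realize every shift in $I$ to within $2/Q$.

Join the selected inner goods to the $k-h$ lightest outer goods. The total lies in $[Z_k,Z_k+h\Delta]$. Now repeatedly replace a chosen outer good by the next heavier outer good, when that one is not yet chosen. Each step raises the total by at most $\Delta$, and altogether it rises by $\Omega(n)$. Therefore every number in $[Z_k+h\Delta,\ Z_k+4098]$ is within $2/Q$ of a sum of exactly $k$ of the $x_i$.

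*The optimum.* Let $k$ be the largest number of goods that fit. With probability $1-o(1)$ it lies in $[N/3,\,0.9N]$, since the lightest nine tenths of the goods carry about $0.82$ of the total weight. By maximality of $k$, we have $Z_k-N/Q\le C/Q\le Z_k+4098$.

Given the weights, $C/Q$ is essentially uniform on an interval of length $\Omega(n)$. So the probability that it lies within $h\Delta+(N+2)/Q=O(n^{-1/5})$ of any $Z_j$ is $o(1)$. We may therefore apply the previous paragraph to the number $(C-2)/Q$. It gives $k$ goods whose integer weight lies in $[C-N-4,\,C]$.

No feasible solution has more than $k$ goods, and the value of a solution is its weight plus $100Q$ per good. Hence every optimal solution has weight at least $C-N-4$.

*The reduction.* Given $a_1,\dots,a_N,a_0$, give good $i$ the weight $Qz_i+a_i$, with $z_i$ uniform on $\{256,\dots,4097\}$. These weights have the required distribution. Draw $\sigma$ uniformly from $\{0,\dots,N+4\}$. Draw a capacity as in the generator, and replace its residue modulo $Q$ by that of $a_0+\sigma$.

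Since $a_0$ is uniform, the resulting instance is independent of $\sigma$. Its law is within total variation distance $O(1/n)$ of the generator's law. With probability bounded away from zero, the assumed algorithm returns a set of weight $C-\sigma'$ with $0\le\sigma'\le N+4$. Conditionally on this, $\sigma=\sigma'$ with probability $1/(N+5)$. In that case the chosen $a_i$ sum to $a_0$ modulo $Q$. $\square$

Theorems 3 and 4 apply to the same strongly correlated generator at the same scale $Q$. Every fixed $\delta>0$ gives a linear number of arithmetic operations with high probability, whereas $\delta=0$ is at least as hard as random modular subset sum.

## 6. Conclusions and further works

For the four standard generators of D{0-1}KP, large coefficients are asymptotically no obstacle to exact solution. With high probability, finding and proving the optimum takes fewer operations than reading the input, once the linear relaxation has been solved and the cheap changes extracted. For strongly correlated data, and assuming that random modular subset sum is hard, this is an effect of the discount. The same analysis gives the leading constant of the integrality gap for every linear generator with a regular slope.

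The results are asymptotic, and no experiments are reported. They do not apply literally to the forty data sets of [13], which have scale $Q=1$. The time bound holds with high probability, and no bound on the expected time is claimed.

Two questions remain. The first is how quickly the discount size may tend to zero before the strongly correlated instances become hard. The second is to find the limit law of the gap around its leading term.

## References

[1] E. Balas, E. Zemel, An algorithm for large zero-one knapsack problems, Oper. Res. 28 (1980) 1130–1154.

[2] R. Beier, B. Vöcking, Probabilistic analysis of knapsack core algorithms, in: Proc. SODA, 2004, pp. 468–477.

[3] R. Beier, B. Vöcking, Random knapsack in expected polynomial time, J. Comput. Syst. Sci. 69 (2004) 306–329.

[4] S. Borst, D. Dadush, S. Huiberts, S. Tiwari, On the integrality gap of binary integer programs with Gaussian data, Math. Program. 197 (2023).

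[5] S. Borst, D. Dadush, D. Mikulincer, Integrality gaps for random integer programs via discrepancy, arXiv:2203.11863.

[6] A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, L. Viennot, Revisiting the random subset sum problem, arXiv:2204.13929.

[7] S.S. Dey, Y. Dubey, M. Molinaro, Branch-and-bound solves random binary IPs in poly(n)-time, Math. Program. 200 (2023).

[8] M.E. Dyer, An O(n) algorithm for the multiple-choice knapsack linear program, Math. Program. 29 (1984) 57–63.

[9] P. Erdős, J. Lehner, The distribution of the number of summands in the partitions of a positive integer, Duke Math. J. 8 (1941) 335–345.

[10] A.V. Goldberg, A. Marchetti-Spaccamela, On finding the exact solution of a zero-one knapsack problem, in: Proc. STOC, 1984, pp. 359–368.

[11] B. Guldan, Heuristic and exact algorithms for discounted knapsack problems, Master thesis, University of Erlangen-Nürnberg, 2007.

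[12] G.H. Hardy, S. Ramanujan, Asymptotic formulae in combinatory analysis, Proc. London Math. Soc. 17 (1918) 75–115.

[13] Y.-C. He, X.-Z. Wang, Y.-L. He, S.-L. Zhao, W.-B. Li, Exact and approximate algorithms for discounted {0-1} knapsack problem, Inf. Sci. 369 (2016) 634–647.

[14] E. Horowitz, S. Sahni, Computing partitions with applications to the knapsack problem, J. ACM 21 (1974) 277–292.

[15] R. Impagliazzo, M. Naor, Efficient cryptographic schemes provably as secure as subset sum, J. Cryptol. 9 (1996) 199–216.

[16] G.S. Lueker, On the average difference between the solutions to linear and integer knapsack problems, in: Applied Probability–Computer Science: The Interface, vol. 1, Birkhäuser, 1982, pp. 489–504.

[17] G.S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, Random Struct. Algorithms 12 (1998) 51–62.

[18] V. Lyubashevsky, The parity problem in the presence of noise, decoding random linear codes, and the subset sum problem, in: Proc. APPROX-RANDOM, 2005, pp. 378–389.

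[19] J. Pawlewicz, Multiple-choice knapsack with small items, arXiv:2611.15780.

[20] D. Pisinger, Where are the hard knapsack problems?, Comput. Oper. Res. 32 (2005) 2271–2284.

[21] A. Rong, J.R. Figueira, K. Klamroth, Dynamic programming based algorithms for the discounted {0–1} knapsack problem, Appl. Math. Comput. 218 (2012) 6921–6933.

[22] T. Vaughn, Simpler algorithms for knapsack, subset sum, and min-plus convolution, arXiv:2609.37449.

[23] E. Zemel, An O(n) algorithm for the linear multiple choice knapsack problem and related problems, Inf. Process. Lett. 18 (1984) 123–128.
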